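# Proxies Almost Never Collapse: Pairwise Separation in Self-Anchored Unbalanced Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Support Grounding gives each bag in a multiple instance learning problem its own proxy and routes instances to proxies by unbalanced transport. The method relies on proxies of the same class staying distinct. Its existing guarantee covers only the collapse of an entire class, and only at states assumed to be non-degenerate. We remove both restrictions for almost every set of embeddings, under an explicit size condition on the batch. At every configuration, the gradient norm plus the smallest same-class distance is at least a constant times $1-\gamma$, where $\gamma$ is the sharing parameter. This holds for both the exact gradient and the stop-gradient field. Exact gradient descent therefore separates every same-class pair from every initialization, and keeps the pairs apart at all times from almost every initialization. With large bags, stationary proxies are even in general linear position. Examples show that the rate $1-\gamma$ is optimal and that exceptional embeddings exist.

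## 1 Introduction

In multiple instance learning, a label belongs to a bag of instances. Kim, Kang, and Seo [1] summarize each bag by a proxy and match instances to proxies with entropic unbalanced optimal transport (UOT). Their routing target favors an instance's own bag and gives relative weight $\gamma$ to the other bags of its class. Sharing attracts same-class proxies, and the own-bag preference is meant to stop them from merging.

Their main result [1, Theorem 5] shows that descent cannot remain near a *non-degenerate* state in which *all* proxies of a class coincide. Three questions remain. Can two proxies merge while the rest of their class stays spread out? Can descent end at a degenerate collapse state? Do the proxies stay apart at all times? The second question cannot be settled by assuming that degenerate states are absent, since topology can force them to exist [1, Remark 11].

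We answer these questions for almost all embeddings. A degenerate state can trap descent only if it is also stationary, and we show that these two requirements together are overdetermined. The difficulty is that the transport plan couples all instances through an implicit system. We handle this by fixing $O(M)$ scalars, where $M$ is the number of bags. Each instance then contributes through an explicit map that we can analyze.

**Contributions.**

- We prove a global inequality between the gradient norm and the smallest same-class distance, with no non-degeneracy assumption.
- We deduce eventual separation from every initialization and time-uniform separation from almost every initialization.
- For large bags, we also remove the symmetry assumption on the target priors and prove general linear position.
- We show that the dependence on $\gamma$ is sharp, and that collapse can be attracting even when the bags have disjoint convex hulls.

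## 2 Related Work

**Self-anchored routing.** The model is from [1], and so is the observation that gradients at a collapse state differ by weighted bag means. Lemma 2 is the two-proxy form of that identity. We also reuse their descent count. The exclusion of degenerate stationary states is new.

**Collapse in other objectives.** Cirrincione [3] studies local instability of prototype collapse for a soft quantization loss. Chen et al. [4] and Lee et al. [5] study which loss weights prevent class collapse at optima of contrastive objectives with free embeddings. We consider all stationary points of a transport loss with given embeddings.

**Generic critical points.** A generic linear perturbation of a tame objective has well-behaved critical points [6, 7]. Our objective is unperturbed, so genericity must come from the data. The count in Appendix C.2, which uses about twice as many samples as equations, adapts an idea of Sontag [8] for analytic least-squares problems. Pulling null sets back through a gradient step is familiar from saddle avoidance [9].

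**Functional transcendence.** We use Ax's theorem [10] to exclude curves in the fibers of an explicit map. Okuno [11], following an argument he credits to Wang, uses it in a similar way to show that Gaussian mixture densities have finitely many critical points.

## 3 Self-Anchored Grounding at the Proxy Level

### 3.1 Problem Setup

We use the setting of [1, Appendix D.3]. A batch has $M$ labeled bags, at least two of which share a class. Bag $b$ has index set $I_b$ of size $N_b\ge1$. Instance $i$ lies in bag $o(i)$, and $N=\sum_bN_b$. For $d\ge2$, the fixed embeddings and the trainable proxies are

$$H=(h_i)\in\mathcal H:=(\mathbb S^{d-1})^N,\qquad y=(y_l)\in\mathcal Y:=(\mathbb S^{d-1})^M.$$

We also view $H$ as an $N\times d$ matrix. Null sets refer to volume on these manifolds.

If the class of bag $b$ has $K$ bags, its routing target is

$$T_{bb}=\frac1{1+(K-1)\gamma},\qquad T_{bl}=\gamma T_{bb}\quad\text{for }l\ne b\text{ in the same class},$$

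and $T_{bl}=0$ otherwise. Here $\gamma\in[0,1]$. The gap of the class is $\Delta=(1-\gamma)T_{bb}\ge(1-\gamma)/M$. The eigenvalues of each class block lie in $\{1,\Delta\}$, so $T$ is invertible for $\gamma<1$.

### 3.2 Transport Plan and Grounding Loss

Fix $\varepsilon,\rho_{\rm src},\rho_{\rm tgt}>0$ and positive priors $\mu\in\mathbb R^N$, $\nu\in\mathbb R^M$. Set

$$\alpha=\frac{\rho_{\rm src}}{\rho_{\rm src}+\varepsilon},\qquad\beta=\frac{\rho_{\rm tgt}}{\rho_{\rm tgt}+\varepsilon},\qquad\xi_{il}=\frac{\langle h_i,y_l\rangle-1}{\varepsilon}.$$

The UOT plan [2] is $\pi_{il}=u_ie^{\xi_{il}}v_l$, where $(u,v)$ is the unique positive solution of

$$u_i=\Big(\frac{\mu_i}{\sum_le^{\xi_{il}}v_l}\Big)^{\alpha},\qquad v_l=\Big(\frac{\nu_l}{\sum_iu_ie^{\xi_{il}}}\Big)^{\beta}.\tag{1}$$

Write $m_i$ and $n_l$ for the row and column sums of $\pi$, and put

$$R_b=\sum_{i\in I_b}e^{m_i},\qquad\omega_i=\frac{e^{m_i}}{MR_{o(i)}},\qquad\ell_i=\mathrm{KL}\big(T_{o(i)\cdot}\,\|\,\pi_{i\cdot}/m_i\big).$$

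The grounding loss is

$$f=\sum_i\omega_i\ell_i+\mathrm{GKL}(m\|\mu)+\mathrm{GKL}(n\|\nu)+\sum_{i,l}\pi_{il}(\log\pi_{il}-1),\tag{2}$$

with $\mathrm{GKL}(a\|a')=\sum_s[a_s\log(a_s/a'_s)-a_s+a'_s]$.

### 3.3 Exact and Implemented Fields

Let $\Pi_x=I-xx^\top$. The update is

$$y_l(t+1)=\frac{y_l(t)-\eta g_l(y(t))}{\|y_l(t)-\eta g_l(y(t))\|},\qquad g_l=\frac1\varepsilon\Pi_{y_l}\sum_iW_{il}h_i.\tag{3}$$

For the *exact field*, $W_{il}=\partial f/\partial\xi_{il}$, including the dependence of $(u,v)$ on $\xi$. For the *implemented field*, the same derivative is taken with $(u,v)$ held fixed. A point is *stationary* if $g=0$. We measure separation by

$$\operatorname{sep}(y)=\min\{\|y_j-y_k\|:\ j\ne k\text{ have the same class}\}.$$

The average class diversity $D_c$ of [1] is at least $\operatorname{sep}(y)^2/2$. For a class with three or more bags, it can be large when $\operatorname{sep}(y)=0$.

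## 4 From Non-Persistence to Separation

### 4.1 Small Gradients Force Every Pair Apart

**Assumption 1** (Batch size). *At least one of the following holds.*

- **(W)** $\min\{d,\ N-N_j-N_k\}\ge(M+2)^2$ *for every same-class pair* $j\ne k$.
- **(L)** $d\ge3$, *and* $N_b\ge2M(d+3)$ *for every bag.*

The assumption involves only sizes. It holds in every dimension $d\ge3$ if $M\ge3$ and every bag has at least $2M(M+3)^2$ instances. The whole-slide experiments of [1] have $d=512$ and $M\le20$, so (W) holds there once 484 patches lie outside each pair of slides.

**Theorem 1** (Pairwise separation without non-degeneracy). *Suppose that Assumption 1 holds and that $\nu$ is constant on each class. There is a closed null set $\mathcal E\subset\mathcal H$ with the following property. For each $H\notin\mathcal E$ there are $\delta,\eta_0>0$ such that (i)–(iii) hold for all $\gamma\in[0,1)$.*

*(i)* ***Global inequality.*** *For both fields and every $y\in\mathcal Y$,*

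$$\|g(y)\|+\operatorname{sep}(y)\ \ge\ \delta(1-\gamma).\tag{4}$$

*In particular, $\operatorname{sep}\ge\delta(1-\gamma)$ at every stationary point, and at the limit of every convergent trajectory with any step size $\eta>0$.*

*(ii)* ***Escape from every initialization.*** *For the exact field, $0<\eta\le\eta_0$, and every $y(0)$,*

$$\#\Big\{t:\operatorname{sep}(y(t))\le\tfrac12\delta(1-\gamma)\Big\}\le\frac{8\,(f(y(0))-\min f)}{\eta\,\delta^2(1-\gamma)^2},\qquad\liminf_{t\to\infty}\operatorname{sep}(y(t))\ge\delta(1-\gamma).$$

*(iii)* ***Time-uniform separation.*** *For the exact field, each $0<\eta\le\eta_0$, and almost every $y(0)$, we have $\inf_{t\ge0}\operatorname{sep}(y(t))>0$.*

### 4.2 Large Bags Force General Position

With large bags, we can allow arbitrary priors and compare proxies across classes.

**Theorem 2** (General position). *Let $d\ge2$ and $N_b\ge2M(d+3)$ for all $b$. Fix any positive priors and any $\gamma\in[0,1)$. For $H$ outside a closed null set, each field has finitely many stationary points, and at each of them any $\min\{d,M\}$ proxies are linearly independent. Items (i)–(iii) of Theorem 1 hold for this $\gamma$, with $\operatorname{sep}$ taken over all pairs and $\delta$ allowed to depend on $\gamma$.*

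### 4.3 Summary

| | [1, Theorem 5] | Theorem 1 |
|---|---|---|
| Embeddings | those with a non-degenerate collapse state | almost all, under Assumption 1 |
| Collapse excluded | an entire class | any same-class pair |
| Degenerate states | not covered | covered |
| Iterations counted | those near non-degenerate collapse | all those near any same-class collision |
| Separation at all times | not claimed | for almost every initialization |

## 5 Sharpness on Two-Class Batches

**Proposition 1** (Sharpness). *Take two classes of $K\ge2$ bags, all of the same even size, and use the exact field. Let all priors equal a sufficiently small $\mu_0>0$. Then the following hold.*

*(a) There are $C<\infty$ and a nonempty open set of embeddings on which, for every $\gamma$, some strict local minimizer of $f$ has all same-class distances at most $C(1-\gamma)$.*

*(b) For some embeddings whose bags have pairwise disjoint convex hulls, a state with both classes collapsed is a local minimizer with positive definite Hessian, for every $\gamma$.*

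*(c) For each $\gamma$, the embeddings admitting a stationary same-class collision contain a submanifold of codimension $d-1$.*

The bag size is arbitrary, so these examples are compatible with Assumption 1. Part (a) shows that the rate in (4) is optimal. Part (b) shows that "almost every $H$" cannot be replaced by distinctness of the bag means: for small steps, the collapsed state attracts an open set of initializations. Part (c) matches the codimension proved for large bags in Proposition 3.

## 6 Conclusion

For almost all embeddings in a sufficiently large batch, degenerate collapse states are not stationary. Self-anchored routing then separates all same-class pairs, at a rate that is optimal in $\gamma$.

## 7 Limitations

As in [1, Theorem 5], the embeddings and the batch are fixed and the proxies are free variables. The constant $\delta$ comes from compactness and is not explicit. The infimum in Theorem 1(iii) depends on the initialization. A particular encoder might produce exceptional embeddings, although any perturbation with a density on $\mathcal H$ avoids them almost surely. We prove (ii) and (iii) only for the exact field, because we know no descent inequality for the implemented field. We do not know whether a size condition is necessary.

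## References

[1] H. Kim, B. Kang, and H. Seo. Not all instances should contribute equally: Sparse support grounding via unbalanced transport for heterogeneous MIL. *NeurIPS*, 2026.

[2] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 87:2563–2609, 2018.

[3] G. Cirrincione. DDCL: Deep dual competitive learning. arXiv:2604.01740, 2026.

[4] M. F. Chen et al. Perfectly balanced: Improving transfer and robustness of supervised contrastive learning. arXiv:2204.07596, 2022.

[5] C. Lee et al. A theoretical framework for preventing class collapse in supervised contrastive learning. arXiv:2503.08203, 2025.

[6] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26, 2016.

[7] S. Schechtman. Stochastic subgradient descent on a generic definable function converges to a minimizer. arXiv:2109.02455, 2021.

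[8] E. D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics*, 5, 1996.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[10] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[11] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[12] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

[13] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## A Appendix Roadmap and Scope

Appendix B writes both fields row by row. Appendix C excludes degenerate stationary collisions, first under (W) and then for large bags. Appendix D proves the results stated in the main text.

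We use two outside tools.

**Definable dimension.** *Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [12]. This includes all sets described by polynomials, $\exp$, $\log$, and quantifiers over real variables. Both fields are thus definable jointly in $(H,y,\gamma)$, as is every set whose dimension we count. The following facts hold [12; 13, Chapter 4].

- Definable images do not increase dimension. Closure preserves it, and a finite union has the largest dimension of its members. A definable subset of positive codimension in a manifold is null.
- If all fibers of a definable surjection $X\to X'$ have dimension at most $e$, then $\dim X\le\dim X'+e$. The same holds with both inequalities reversed.
- An infinite definable set has positive dimension and contains a nonconstant real-analytic arc.

**Ax's theorem** [10]. Let $z_1,\dots,z_e$, with $e\ge1$, be analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(z_1,\dots,z_e,\exp z_1,\dots,\exp z_e)$ has transcendence degree at least $e+1$ over $\mathbb C$.

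## B Mathematical Prerequisites

### B.1 Row representation of the two fields

**Setup.** Fix $J\ge1$, a probability vector $t\in\mathbb R^J$, and parameters $\mu,R>0$, $\bar\ell\in\mathbb R$, $v\in\mathbb R_{>0}^J$, $B\in\mathbb R^J$, and $\chi\in\{0,\alpha\}$. For $\xi\in\mathbb R^J$, define

$$\kappa=\sum_lv_le^{\xi_l},\quad m=\mu^\alpha\kappa^{1-\alpha},\quad\pi_l=\frac{m\,v_le^{\xi_l}}\kappa,\quad\omega=\frac{e^m}{MR},\quad\ell=\mathrm{KL}(t\|\pi/m),$$

$$S=\sum_l\pi_l(\log\pi_l+B_l)+m\log\frac m\mu+m\omega(\ell-\bar\ell),\qquad A=\frac\omega m+\omega(\ell-\bar\ell)+\log\frac m\mu-\chi\frac Sm.$$

The *row map* $\mathsf W:\mathbb R^J\to\mathbb R^J$ is

$$\mathsf W_l(\xi)=-\omega t_l+\pi_l(\log\pi_l+B_l+A).\tag{5}$$

Summing over $l$ gives $\sum_l\mathsf W_l=(1-\chi)S$.

**Lemma 1** (Row representation). *Both fields are smooth in $(H,y,\gamma)$. For $i\in I_b$, row $i$ of $W$ equals $\mathsf W(\xi_{i\cdot})$ with $J=M$ and parameters*

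$$T_{b\cdot},\quad\mu_i,\quad R_b,\quad\bar\ell_b=M\sum_{i'\in I_b}\omega_{i'}\ell_{i'},\quad v,\quad B_l=\log(n_l/\nu_l)-q_l.$$

*For the implemented field, $\chi=0$ and $q=0$. For the exact field, $\chi=\alpha$ and $q$ satisfies*

$$\sum_iW_{il}=(1/\beta-1)\,n_lq_l.\tag{6}$$

*Proof.* By (1), the quantities $m,\pi,\omega,\ell$ above agree with those of row $i$. Let $G_{il}=\pi_{il}\,\partial f/\partial\pi_{il}$. Differentiating (2) gives

$$G_{il}=-\omega_iT_{bl}+\pi_{il}\Big(\log\pi_{il}+\log\frac{n_l}{\nu_l}+\frac{\omega_i}{m_i}+\omega_i(\ell_i-\bar\ell_b)+\log\frac{m_i}{\mu_i}\Big).$$

The implemented field has $W=G$, as claimed.

Differentiating (1) gives

$$\mathsf J\begin{pmatrix}\mathrm d\log u\\\mathrm d\log v\end{pmatrix}=-\begin{pmatrix}(\pi\odot\mathrm d\xi)\mathbf 1\\(\pi\odot\mathrm d\xi)^\top\mathbf 1\end{pmatrix},\qquad\mathsf J=\begin{pmatrix}\operatorname{diag}(m)/\alpha&\pi\\\pi^\top&\operatorname{diag}(n)/\beta\end{pmatrix}.$$

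The matrix $\mathsf J$ is symmetric and strictly diagonally dominant. It is therefore invertible, and the implicit function theorem gives smoothness.

Let $(p,q)$ solve $\mathsf J(p,q)=(G\mathbf 1,G^\top\mathbf 1)$. Since $\mathrm df=\sum G_{il}(\mathrm d\xi_{il}+\mathrm d\log u_i+\mathrm d\log v_l)$, the exact field has

$$W_{il}=G_{il}-\pi_{il}(p_i+q_l).$$

The first block of the linear system reads $m_ip_i=\alpha\sum_l(G_{il}-\pi_{il}q_l)=\alpha S$, which gives (5). The second block gives (6). □

For a same-class pair $j\ne k$, define

$$w_i=\omega_i\big(\mathbf 1\{i\in I_j\}-\mathbf 1\{i\in I_k\}\big),\qquad\sigma_{jk}(y)=\|\Pi_{y_j}H^\top w\|.$$

**Lemma 2** (Collision identity). *If $y_j=y_k$ and $\nu_j=\nu_k$, then $W_{\cdot k}=W_{\cdot j}+\Delta w$ for both fields. Hence $\|g\|\ge\Delta\sigma_{jk}/(\sqrt2\,\varepsilon)$.*

*Proof.* By (1), columns $j$ and $k$ of $\pi$ agree. Thus $W_{ik}-W_{ij}=\Delta w_i-\pi_{ij}(q_k-q_j)$. Each bag has total weight $1/M$, so $\sum_iw_i=0$. For the exact field, summing over $i$ and using (6) gives $q_j=q_k$. For the implemented field, $q=0$. Finally, $\|g_k-g_j\|\le\sqrt2\|g\|$. □

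### B.2 The row map has finite fibers

**Lemma 3** (Finite fibers). *For every choice of its parameters, $\mathsf W$ takes each value only finitely many times.*

*Proof.* Otherwise $\mathsf W$ is constant along a nonconstant analytic arc, and so is $S$. Regard all quantities as germs on this arc. The map $\xi\mapsto\pi$ is injective, because $m=\sum_l\pi_l$ determines $\kappa$. Hence $\pi$ is nonconstant.

*Step 1: A field with few generators.* Modulo constants, $\log\pi_1,\dots,\log\pi_J,m$ generate a free abelian group of some rank $e\ge1$. Choose a basis $z_1,\dots,z_e$ consisting of integer combinations of these germs, and put $E_s=\exp z_s$. Each $\pi_l$, and also $\omega$, is a positive constant times a Laurent monomial in $E_1,\dots,E_e$.

Let $\mathbb F=\mathbb C(E_1,\dots,E_e,A)$. It contains every $\pi_l$, $m$, and $\omega$. Since $\mathsf W_l$ is constant, (5) shows that $\log\pi_l\in\mathbb F$. Thus every $z_s$ lies in $\mathbb F$. Moreover, $\ell-\log m\in\mathbb F$, so

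$$S-m(1+\omega)\log m\in\mathbb F.$$

As $S$ is constant, $\log m\in\mathbb F$.

*Step 2: Apply Ax's theorem.* The transcendence degree of $\mathbb F$ is at most $e+1$. Ax's theorem for $z_1,\dots,z_e$ gives equality, so $E_1,\dots,E_e,A$ are algebraically independent.

If $z_1,\dots,z_e,\log m$ were linearly independent over $\mathbb Q$ modulo constants, the degree would be at least $e+2$. Hence some positive integer power of $m$ is a constant times a Laurent monomial. The Laurent polynomial $m=\sum_l\pi_l$ is then a unit, so it has a single term. The coefficients of the $\pi_l$ are positive and cannot cancel. All $\pi_l$ are therefore multiples of the same monomial, and $\pi/m$ is constant.

*Step 3: Contradiction.* Now $\ell$ is constant and $m$ is not. For constants $c_1,c_2$,

$$S=2m\log m+c_1m+c_2me^m.$$

This analytic function of $m$ is constant on an interval, and hence on $(0,\infty)$. But its derivative tends to $-\infty$ as $m\downarrow0$. □

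## C Anti-Collapse Theory

Fix one of the two fields. For a same-class pair with $\nu_j=\nu_k$, call $y$ a *$(j,k)$-trap* if

$$y_j=y_k,\qquad g(y)=0,\qquad\sigma_{jk}(y)=0.$$

For $\gamma<1$, the last condition follows from the others by Lemma 2. Imposing it also at $\gamma=1$ will make our constants uniform in $\gamma$.

### C.1 Wide embeddings

**Proposition 2** (Traps are exceptional in high dimension). *Let $N'=N-N_j-N_k$, and suppose $\min\{d,N'\}\ge(M+2)^2$. The embeddings that admit a $(j,k)$-trap for some $\gamma\in[0,1]$ have codimension at least $\min\{d,N'\}-M^2-4M-1>0$.*

*Proof.* *Step 1: Relax the coupling.* Treat $\theta=(v,B,(R_b),(\bar\ell_b),\gamma)$ as $P=4M+1$ free parameters. For $Z\in\mathbb R^{N\times M}$, evaluate the row maps at $\xi=(Z-1)/\varepsilon$ to obtain $W$ and $w$. Let $X$ be $W$ with column $k$ replaced by $w$.

Put $D=\min\{d,N\}$. Let $\mathcal E_D$ consist of those $H\in(\mathbb S^{D-1})^N$ for which there are $\theta$ and $Y\in\mathbb R^{M\times D}$ such that, at $Z=HY^\top$:

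- (a) rows $j$ and $k$ of $Y$ agree, and $W_{\cdot k}=W_{\cdot j}+\Delta w$;
- (b) every column of $H^\top X$ lies in the row space $V$ of $Y$.

The rows of $Y$ need not be unit vectors.

*Step 2: Count with fixed ranks.* Fix $r=\operatorname{rank}Y\le M-1$ and $s=\operatorname{rank}X\ge1$. The pairs $(\theta,Y)$ have dimension at most $P+r(D+M-1-r)$.

Given $(\theta,Y)$, we bound the dimension of the possible $Z$ in two ways. First, the rows of $Z$ lie in the column space of $Y$, which gives the bound $Nr$.

Second, the row space of $X$ has $s(M-s)$ degrees of freedom. Column $k$ of $X$ is nonzero but vanishes on $N'$ specified rows, so those rows lie in a fixed hyperplane of the row space. The possible $X$ thus have dimension at most $s(M-s)+Ns-N'$. By (a), $X$ determines $W$. By Lemma 3, $W$ determines $Z$ up to finitely many choices. The same bound therefore holds for $Z$.

Given $(\theta,Y,Z)$, the projection of each $h_i$ onto $V$ is determined. Its component $h_i^\perp$ lies on a fixed sphere in $V^\perp$, possibly of radius zero. By (b), $\sum_iX_{il}h_i^\perp=0$ for all $l$, so $s$ of these components are determined by the others. The possible $H$ have dimension at most $(N-s)(D-r-1)$.

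Adding these dimensions and subtracting $N(D-1)$ leaves

$$Q=P+rM+(r-s)(D-r-1)+\min\{0,\ s(M-s)-N(r-s)-N'\}.$$

*Step 3: Bound $Q$.* If $s\ge r+1$, then

$$Q\le P+r(M+1)+1-D\le P+M^2-D.$$

If $s\le r$, then $D\le N$ gives

$$Q\le P+rM-(r-s)(r+1)+s(M-s)-N'.$$

The right side increases in $s$ on $[0,r]$. Hence $Q\le P+r(2M-r)-N'\le P+M^2-N'$. Since $\min\{D,N'\}=\min\{d,N'\}$, the set $\mathcal E_D$ has the claimed codimension.

*Step 4: Return to dimension $d$.* At a trap, (a) holds by Lemma 2, and column $l$ of $H^\top X$ is a multiple of $y_l$ for every $l$. If $d\le N$, this gives $H\in\mathcal E_D$.

If $d>N$, choose an $N$-dimensional subspace containing all $h_i$, and project the proxies onto it. This preserves $Z$, (a), and (b), because the columns of $H^\top X$ already lie in the subspace. So $H$ lies in a copy of the orthogonally invariant set $\mathcal E_N$. The subspace has $N(d-N)$ degrees of freedom, and $N(d-N)+N(N-1)=N(d-1)$. The codimension bound is unchanged. □

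### C.2 Large bags

**Setup.** Fix $\gamma\in[0,1]$. Partition the proxy indices into $J$ clusters, and consider configurations in which each cluster $C$ has a common position $y_C$ and these positions are distinct. Define $v_C,\pi_{iC},n_C,T_{bC},W_{iC}$ by summing over $l\in C$. By (1),

$$v_l=\lambda_lv_C,\quad\pi_{il}=\lambda_l\pi_{iC},\quad n_l=\lambda_ln_C=\nu_lv_l^{1-1/\beta},\qquad\lambda_l:=\frac{\nu_l^\beta}{\sum_{l'\in C}\nu_{l'}^\beta}.$$

In particular, $n_C$ is a function of $v_C$. Put $B_C=\sum_{l\in C}\lambda_l(B_l+\log\lambda_l)$.

Merging columns changes $\ell_i$ and $\bar\ell_{o(i)}$ by the same constant. From now on we use their merged values. Summing (5) shows that $(W_{iC})_C$ is given by the row map with $J$ columns and parameters $(T_{bC})$, $(v_C)$, $(B_C)$.

Let $\theta=(y_C,v_C,B_C,R_b,\bar\ell_b)_{C,b}$. A stationary point satisfies the following equations for all $C$ and $b$:

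$$\Pi_{y_C}\sum_iW_{iC}h_i=0,\qquad\sum_i\pi_{iC}=n_C,\qquad\sum_{i\in I_b}\omega_i=\frac1M,\tag{7}$$

$$\sum_iW_{iC}=\Big(\frac1\beta-1\Big)n_C\Big(\sum_{l\in C}\lambda_l\log\frac{\lambda_ln_l}{\nu_l}-B_C\Big),\tag{8}$$

$$\sum_{i\in I_b}\omega_i(\ell_i-\bar\ell_b)=0.\tag{9}$$

Equation (8) comes from (6) and applies to the exact field. For the implemented field, $B_C$ is a function of $v_C$, so we delete (8) and remove $B_C$ from $\theta$. If $J=1$, then $\ell_i=\bar\ell_b=0$, so we delete (9) and remove $\bar\ell_b$. In all cases the number of scalar equations equals the number $p$ of parameters, and $p\le J(d+1)+2M$.

**Preparatory lemmas.**

**Lemma 4** (A collision adds $d-1$ equations). *Let $j\ne k$ lie in a cluster $C_0$. Suppose that $y$ is a $(j,k)$-trap, or that $y$ is stationary and $\gamma<1$, with arbitrary classes and priors. Then*

$$\Pi_{y_{C_0}}\sum_i\big(s_{o(i)}\omega_i+\tau\pi_{iC_0}\big)h_i=0,\tag{10}$$

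*where $s\in\mathbb R^M\setminus\{0\}$ does not depend on $(H,y)$, and $\tau$ is a definable function of $\theta$.*

*Proof.* For a trap, take $s=e_j-e_k$ and $\tau=0$. In the other case, (5) gives

$$W_{ij}/\lambda_j-W_{ik}/\lambda_k=s_{o(i)}\omega_i+\tau\pi_{iC_0},$$

where $s=-T(e_j/\lambda_j-e_k/\lambda_k)$ is nonzero because $T$ is invertible, and

$$\tau=\tau_0-(q_j-q_k),\qquad\tau_0=\log\frac{\lambda_j^2\nu_k}{\lambda_k^2\nu_j}.$$

Equation (10) follows from $g_j=g_k=0$. For the implemented field, $\tau=\tau_0$. For the exact field, summing over $i$ and using (6) gives $q_j-q_k=\beta\big(\tau_0+\sum_bs_b/(Mn_{C_0})\big)$, a function of $\theta$. □

Now fix an arbitrary $\theta$ with distinct $y_C$. Any linear combination of the left sides of (7)–(10) has the form $\sum_iF_i(h_i)$, where for $i\in I_b$,

$$F_i(h)=\sum_CP_C(h)\mathsf W_C+\sum_Ca'_C\pi_C+\omega\big(c_b+c'_b(\ell-\bar\ell_b)\big)+(s_b\omega+\tau\pi_{C_0})\langle\zeta,h\rangle.$$

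Here $P_C(h)=a_C+\langle\zeta_C,h\rangle$, with $\zeta_C\perp y_C$, and $\zeta\perp y_{C_0}$. The row quantities are evaluated at $\xi_C=(\langle h,y_C\rangle-1)/\varepsilon$. The coefficients of absent equations are zero.

**Lemma 5** (Independence). *If every bag contains an index $i$ with $F_i$ constant on the sphere, then all coefficients $a_C,\zeta_C,a'_C,c_b,c'_b,\zeta$ vanish.*

*Proof.* *Step 1: Continue along a complex ray.* Fix such an index $i\in I_b$, a cluster $C$, and a unit vector $e\perp y_C$. Restrict to the circle $h=y_C\cos\vartheta+e\sin\vartheta$. Then $\kappa$ is a nonzero entire function of $\vartheta$, and $F_i$ is an entire function of $(\vartheta,\log\kappa)$. So $F_i$ stays constant under continuation along any complex path that avoids the discrete zeros of $\kappa$.

Continue into the half-strip

$$\cos\vartheta=x+\mathrm i\phi,\qquad x\ge x_0,\qquad|\phi|\le\pi\varepsilon/(1-\alpha),$$

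on the branch with $\sin\vartheta=\mathrm ix+O(1)$. There $h=x(y_C+\mathrm ie)+O(1)$. Since $\langle y_C,y_{C'}\rangle<1$ for $C'\ne C$, each ratio $e^{\xi_{C'}}/e^{\xi_C}$ is exponentially small in $x$. For large $x_0$, the half-strip thus contains no zero of $\kappa$, and

$$\log\kappa=\xi_C+\log v_C+2\pi\mathrm in_0+o(1)$$

for a fixed integer $n_0$. Choose $\phi$ with $(1-\alpha)(\phi/\varepsilon+2\pi n_0)\in2\pi\mathbb Z$, and let $x\to\infty$. Along this ray, $m$ is asymptotic to a positive constant times $e^{(1-\alpha)x/\varepsilon}$. Hence $|\omega|$ grows doubly exponentially. We also have

$$\ell=\frac1\varepsilon\langle y_C-\bar y_b,h\rangle+O(1),\qquad\bar y_b:=\sum_{C'}T_{bC'}y_{C'}.\tag{11}$$

A real affine function of $h$ that is bounded on these rays, for one $C$ and all $e$, has zero linear part. We use this fact repeatedly.

*Step 2: Isolate the coefficient of $\omega$.* By (5), $F_i=\omega U_i+O(e^{Lx})$ for some $L$, where

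$$U_i=\bar P\,\big[1+(1-\chi)m(\ell-\bar\ell_b)\big]-\sum_{C'}T_{bC'}P_{C'}+c_b+c'_b(\ell-\bar\ell_b)+s_b\langle\zeta,h\rangle$$

and $\bar P=\sum_{C'}P_{C'}\pi_{C'}/m=P_C+o(1)$. Since $F_i$ is constant, $U_i\to0$.

*Step 3: The case $J\ge2$.* Given $C$, choose a bag $b\notin C$. Since $T_{bb}>0$, we have $\langle y_C-\bar y_b,y_C\rangle>0$, and so $\operatorname{Re}\ell\to\infty$. The bracket in $U_i$ grows exponentially, while the terms after it are $O(x)$. Hence $P_C\to0$ for all $e$, and $P_C=0$. This holds for every $C$.

Now take any bag $b$. By (11), boundedness of $U_i$ gives

$$c'_b(y_C-\bar y_b)/\varepsilon+s_b\zeta=0\qquad\text{for every }C.$$

Comparing two clusters gives $c'_b=0$. Then $s_b\zeta=0$, and $U_i\to0$ gives $c_b=0$. If (10) is present, then $s\ne0$, so $\zeta=0$. What remains is $F_i=\sum_{C'}a'_{C'}\pi_{C'}=m(a'_C+o(1))$, which forces $a'_C=0$.

*Step 4: The case $J=1$.* Here $U_i=c_b+s_b\langle\zeta,h\rangle$, so all $c_b$ and $\zeta$ vanish. Since $\mathsf W_C=(1-\chi)S$,

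$$F_i/m=(1-\chi)(2\log m+B_C-\log\mu_i)P_C+a'_C\longrightarrow0.$$

As $|\log m|\to\infty$, we obtain $P_C=0$ and then $a'_C=0$. □

**Proposition 3** (Collisions are exceptional for large bags). *Let $d\ge2$ and $N_b\ge2M(d+3)$ for all $b$. Fix $\gamma\in[0,1]$.*

*(a) The embeddings admitting a $(j,k)$-trap have codimension at least $d-1$.*

*(b) If $\gamma<1$, the same bound holds for embeddings admitting a stationary point with any two equal proxies, for arbitrary priors.*

*(c) For every definable $\mathcal S\subset\mathcal Y$, the pairs $(H,y)$ for which $y\in\mathcal S$ is stationary and has distinct proxies have dimension at most $\dim\mathcal H-\operatorname{codim}\mathcal S$.*

*Proof.* Fix one of the finitely many partitions. For (a) and (b), use (7)–(10), which consist of $E=p+d-1$ scalar equations with $J<M$. For (c), use (7)–(9), with $E=p$ and $J=M$. In both cases $E\le M(d+3)$.

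Fix $\theta$ and regard these as equations in $H$. The solutions at which the differential is surjective form a manifold of codimension $E$.

At any other solution, there is a unit coefficient vector for which every $h_i$ is a critical point of $F_i$. By Lemma 5, each such vector has a bag in which no $F_i$ is constant. A nonconstant analytic function on the connected sphere has a critical set of positive codimension. So each vector confines $H$ to a set of codimension at least $\min_bN_b$. The unit vectors have dimension $E-1$, so these solutions have codimension at least $\min_bN_b-E+1\ge E$.

Every $\theta$ thus has a solution set of codimension at least $E$. Letting $\theta$ range over its $p$ dimensions proves (a) and (b). In (c), $y$ is part of $\theta$, which ranges over only $p-\operatorname{codim}\mathcal S$ dimensions. □

## D Stability and Separation

### D.1 Main theorem

*Proof of Theorem 1.* *Step 1: The exceptional set.* Consider the embeddings that admit a trap for some pair, some $\gamma\in[0,1]$, and either field. Under (W), this set has positive codimension by Proposition 2. Under (L), Proposition 3(a) gives codimension at least $d-1$ for each $\gamma$, and hence at least $d-2\ge1$ for the union. Let $\mathcal E$ be the closure of this set, and fix $H\notin\mathcal E$.

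*Step 2: Proof of (i).* Fix a same-class pair and a field. On the compact set $\{(y,\gamma):y_j=y_k,\ 0\le\gamma\le1\}$, the continuous function $\|g\|+\sigma_{jk}$ has no zero. It is therefore at least some $\delta_0>0$. For $\gamma<1$, Lemma 2 gives $\sigma_{jk}\le\sqrt2\,\varepsilon M\|g\|/(1-\gamma)$. Thus, whenever $y_j=y_k$,

$$\|g\|\ge\delta_1(1-\gamma),\qquad\delta_1:=\frac{\delta_0}{1+\sqrt2\,\varepsilon M}.$$

By smoothness and compactness, $g$ has a Lipschitz constant $L_g\ge1$ in $y$ that is uniform in $\gamma$. Compare an arbitrary $y$ with the configuration obtained by moving $y_k$ to $y_j$. This gives

$$\|g(y)\|+L_g\|y_j-y_k\|\ge\delta_1(1-\gamma).$$

Taking $\delta$ to be the least value of $\delta_1/L_g$ over pairs and fields proves (4). The limit of a convergent trajectory is a fixed point of (3). It is stationary because $g_l\perp y_l$.

*Step 3: Proof of (ii).* For the exact field, Taylor's theorem and compactness give $\eta_0>0$, independent of $\gamma$, such that

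$$f(y(t+1))\le f(y(t))-\frac\eta2\|g(y(t))\|^2\qquad(0<\eta\le\eta_0).$$

Hence $\sum_t\|g(y(t))\|^2\le2(f(y(0))-\min f)/\eta$. By (4), each counted iteration contributes at least $\delta^2(1-\gamma)^2/4$ to this sum, which gives the count. Also $g(y(t))\to0$, so (4) gives the lower limit.

*Step 4: Proof of (iii).* As $\eta\to0$, the update map tends to the identity in $C^1$, uniformly in $\gamma$. After decreasing $\eta_0$, it is a local diffeomorphism, so preimages of null sets are null. The set $\{\operatorname{sep}=0\}$ is null, and almost every trajectory therefore avoids it at all times. By (ii), only finitely many iterates of such a trajectory have separation at most $\delta(1-\gamma)/2$. Each of them has positive separation, so the infimum is positive. □

### D.2 General position

*Proof of Theorem 2.* Proposition 3(b) excludes stationary points with equal proxies outside a set of positive codimension.

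Let $\mathcal S$ be the set of configurations in which some $\min\{d,M\}$ proxies are dependent. It has positive codimension, so by Proposition 3(c) the embeddings with a stationary point in $\mathcal S$ also have positive codimension.

Taking $\mathcal S=\mathcal Y$ bounds the dimension of all stationary pairs with distinct proxies by $\dim\mathcal H$. The embeddings with infinitely many such stationary points therefore have positive codimension.

Remove the closures of these sets for both fields. For the remaining $H$, the function $\|g\|+\min_{j\ne k}\|y_j-y_k\|$ has a positive minimum on $\mathcal Y$. This gives (i), and Steps 3 and 4 above give (ii) and (iii). □

### D.3 Sharpness

*Proof of Proposition 1.* *Step 1: A collapsed minimizer.* Fix a unit vector $e$. Let $(H^0,y^0)$ place all instances and proxies of one class at $e$, and those of the other at $-e$. Then $g(y^0)=0$ for every $\gamma$. Put $Z^0_{il}=\langle h^0_i,y^0_l\rangle$, and let $\psi(s)$ be the loss when the matrix of inner products is $sZ^0$.

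By symmetry, $u$ and $v$ are then constant vectors. Up to a term independent of $s$, the routing loss $\sum_i\omega_i\ell_i$ equals $\log(1+e^{-2s/\varepsilon})$. By (1), the plan is $\mu_0^a$ times the plan for unit priors, where

$$a=\frac{\rho_{\rm src}+\rho_{\rm tgt}}{\rho_{\rm src}+\rho_{\rm tgt}+\varepsilon}>0.$$

The other three terms of (2) thus contribute $O(\mu_0^a|\log\mu_0|)$ to $\psi'(1)$. Hence $\psi'(1)<0$ for small $\mu_0$, and this value does not depend on $\gamma$.

Along a geodesic from $y^0$ with velocity $(\zeta_l)$, the inner products have first derivative zero and second derivative $-\|\zeta_l\|^2Z^0_{il}$. By symmetry among the $M$ proxies, the Hessian is $-\psi'(1)I/M$, which is positive definite.

Apply the implicit function theorem uniformly over $\gamma\in[0,1]$. We obtain a neighborhood $\mathcal U$ of $H^0$ and a product $\mathcal V$ of equal spherical caps around $y^0$. For each $H\in\mathcal U$, there is exactly one stationary point $y(H,\gamma)$ in $\mathcal V$. It has positive definite Hessian and is uniformly Lipschitz in $\gamma$.

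*Step 2: Proof of (a).* At $\gamma=1$, both $f$ and $\mathcal V$ are invariant under permutations of same-class proxies. By uniqueness, both classes are collapsed at $y(H,1)$. The Lipschitz bound gives (a).

*Step 3: Proof of (b).* Choose a unit vector $e'\perp e$ and distinct small angles $\phi_b>0$. Fill bag $b$ with equally many copies of the two points $y_b^0\cos\phi_b\pm e'\sin\phi_b$. The bags lie in distinct parallel hyperplanes, so their convex hulls are disjoint.

The orthogonal map $2ee^\top-I$ permutes each bag and preserves $\mathcal V$. By uniqueness it fixes $y(H,\gamma)$. Its only fixed configuration in $\mathcal V$ is $y^0$, which proves (b).

*Step 4: Proof of (c).* Fix $\gamma$ and a same-class pair $j,k$. For $H$ near $H^0$, the restriction of $f$ to $\{y_j=y_k\}$ has a critical point $y'(H)$ near $y^0$, depending smoothly on $H$. There $g_j+g_k=0$ and all other $g_l$ vanish. By Lemma 2, this point is stationary whenever $\Pi_{y'_j}H^\top w=0$. Near $H^0$, that condition is equivalent to the vanishing of

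$$\Phi(H)=\Pi_e\Pi_{y'_j}H^\top w\in e^\perp.$$

At $H^0$ we have $H^\top w=0$. All inner products have zero first variation there, so $\mathrm dw=0$. Thus $\mathrm d\Phi=\sum_iw_i\,\mathrm dh_i$, which maps onto $e^\perp$. The zero set of $\Phi$ is therefore locally a submanifold of codimension $d-1$. □
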